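\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Doff}{\Delta_{\mathrm{off}}}
\DeclareMathOperator{\Reg}{Reg}

\title{A Short Proof of the Regret Bound for\\ Linear Latent Contextual Bandits with Offline Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logged interactions with past users can reveal the $d_K$-dimensional subspace of $\R^{d_A}$ that contains a new user's reward parameter. The main theorem of Kausik, Tan and Tewari states that, given $N$ logged trajectories, their algorithm LOCAL-UCB has regret $\tilde O(\min(d_A\sqrt T,\ d_K\sqrt T(1+\sqrt{d_AT/(d_KN)})))$. We give a short end-to-end proof of this bound. First, scalar concentration and one matrix identity give a computable radius for the estimated subspace, without the factor $\sqrt{d_K}$ of the original radius. Second, we show that this radius suffices online, since a single plane rotation makes the estimated subspace contain the user's parameter. One LinUCB estimate, used twice, then gives both terms of the minimum. The proof covers all sample sizes and trajectory lengths and saves one power of the action coverage constant. Finally, we show by example that a step of the original online analysis is false, so the new argument also repairs it.
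\end{abstract}

\section{Introduction}

A recommender system meeting a new user usually has records of many earlier users. Their tastes differ, so the records cannot be pooled into one reward model, but they may share low-dimensional structure. \citet{ktt} formalize this as a \emph{linear latent contextual bandit}. Their offline method SOLD estimates the shared subspace, and their online method LOCAL-UCB acts optimistically over all subspaces near the estimate. Their main theorem (Theorem~2 there) bounds the resulting regret by
\begin{equation}\label{eq:target}
\tilde O\left(\min\left(Rd_A\sqrt T,\ Rd_K\sqrt T\left(1+\frac{1}{\lambda_\theta\lambda_A^3}\sqrt{\frac{Td_A}{d_KN}}\right)\right)\right),
\end{equation}
where $R$ bounds the rewards and $\lambda_\theta,\lambda_A\in(0,1]$ measure offline coverage.\footnote{The theorem is displayed there with $O$. Its proof and the abstract include the logarithmic factors.}

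The original proof sets out to place the \emph{whole} true subspace in the algorithm's Frobenius-norm confidence ball. It uses a fourth-moment computation, the matrix Bernstein and Hoeffding inequalities, perturbation bounds for inverses and the Davis--Kahan theorem, and it takes $N$ sufficiently large. However, optimism needs less. It is enough that \emph{some} subspace in the ball contains the \emph{one} parameter faced online. We organize the proof around this observation. Our contributions are as follows.

\begin{itemize}
\item \textbf{Offline analysis:} We bound the error of SOLD in operator norm with none of the tools just listed and no condition on $N$ (Theorem~\ref{thm:off}).
\item \textbf{Online analysis:} We enclose the nonconvex confidence set of LOCAL-UCB in a single ellipsoid and obtain \eqref{eq:target}, with $\lambda_A^2$ in place of $\lambda_A^3$ (Theorem~\ref{thm:main}). The estimator and the online rule are those of \citet{ktt}, up to two points of notation recorded in footnotes. The radius passed from one to the other is our simpler one.
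\item \textbf{The role of the radius:} The original argument pays a factor $\sqrt{d_K}$ offline and none online. We show that LOCAL-UCB can be forced to pay it online (Proposition~\ref{prop:lower}), which is why we remove it offline.
\end{itemize}

\textbf{Related work.} We draw on three lines of work.
\begin{itemize}
\item \textbf{Latent bandits and offline data.} \citet{hong} study finitely many latent states. The model, both algorithms and the rate considered here are due to \citet{ktt}, and we know of no other analysis of LOCAL-UCB. Recent work on offline-to-online linear bandits \citep{chandak} and lifelong representation learning \citep{duong} concerns different models.
\item \textbf{Spectral subspace estimation.} Multiplying two independent estimates from one task appears in \citet{kong}. Our concentration step is the textbook net argument for covariance estimation \citep{vershynin}. Our subspace identity is an elementary case of the $\sin\Theta$ argument of \citet{wedin}, in which the target has rank exactly $d_K$.
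\item \textbf{Almost low-dimensional linear bandits.} Heavy regularization outside a subspace comes from SpectralUCB \citep{valko} and LowOFUL \citep{jun}, and Lemma~\ref{lem:linucb} is a version of their estimates. LowOFUL is a different algorithm, whose regret bound has no factor $\sqrt{d_K}$ on the subspace error. Here the regularizer appears only in the analysis. The steps specific to LOCAL-UCB are the rotation and the enclosure of its confidence set. The factor $\sqrt{d_K}$ is the amplification familiar from misspecified linear bandits \citep{lsw}.
\end{itemize}

\section{Linear Bandits With a Shared Subspace}

A known map sends each context and action to a feature $\phi(x,a)\in\R^{d_A}$. A user with latent state $\theta\in\R^{d_K}$ has parameter $\beta=U_\star\theta$, where the unknown matrix $U_\star\in\R^{d_A\times d_K}$ has orthonormal columns. Rewards are $\phi(x,a)^\top\beta+\epsilon$, with independent centered noise $\epsilon$.

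Offline, we observe $N$ i.i.d.\ trajectories of length $H$, the $n$th with its own parameter $\beta_n=U_\star\theta_n$. Online, we face a fixed $\beta_\star=U_\star\theta_\star$ and arbitrary contexts $x_t$. Writing $\phi_t=\phi(x_t,a_t)$ for the feature played, the regret is
\[
\Reg_T=\sum_{t=1}^T\Big(\max_a\phi(x_t,a)^\top\beta_\star-\phi_t^\top\beta_\star\Big).
\]

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A^2=v^\top Av$. We fix $\delta\in(0,1)$ and put $L=\log(2T/\delta)$ and $P_\star=U_\star U_\star^\top$. As in \citet{ktt}, the ridge parameter $\mu>0$ is treated as a constant and maxima over actions are assumed to be attained.

\section{Estimating the Subspace Offline}

SOLD splits trajectory $n$ into its odd and even steps. For $i=1,2$, let the rows of $X_{n,i}$ be the features in half $i$, and let $r_{n,i}$ be the vector of rewards.

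\paragraph{Algorithm 1 (SOLD).} Compute
\begin{gather*}
V_{n,i}=\mu I+X_{n,i}^\top X_{n,i},\qquad
\hat\beta_{n,i}=V_{n,i}^{-1}X_{n,i}^\top r_{n,i},\qquad
D_{n,i}=I-\mu V_{n,i}^{-1},\\
M_n=\tfrac12\big(\hat\beta_{n,1}\hat\beta_{n,2}^\top+\hat\beta_{n,2}\hat\beta_{n,1}^\top\big).
\end{gather*}
Let $\bar M$ and $\bar D_i$ be the averages over $n$, and set $\hat G=\bar D_1^{-1}\bar M\bar D_2^{-1}$. Return the matrix $\hat U$ of the top $d_K$ left singular vectors of $\hat G$, and put $\hat P=\hat U\hat U^\top$.\footnote{\citet{ktt} say ``eigenvectors''. Since $\hat G$ need not be symmetric and $\hat U$ must be orthonormal, we read this as singular vectors. If some $\bar D_i$ is singular, $\hat U$ is arbitrary.}

We use the two assumptions of \citet{ktt}. The first describes non-adaptive logging with independent contexts, and we state it in the form used in their Section~3 and Appendix~C.

\begin{assumption}[Unconfounded logging]\label{as:1}
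The state $\theta_n$, the matrices $X_{n,1},X_{n,2}$ and the noise variables are mutually independent, and $X_{n,1}$ and $X_{n,2}$ have the same law.
\end{assumption}

\begin{assumption}[Boundedness and coverage]\label{as:2}
All rewards, parameters and features satisfy $|r|\le R$, $\|\beta\|\le R$ and $\|\phi\|\le1$. The constants $\lambda_A=\lambda_{\min}(\E D_{n,i})$ and $\lambda_\theta=\lambda_{\min}(\operatorname{Cov}\theta_n)/R^2$ are positive.
\end{assumption}

Both constants are at most $1$, and the noise is $R$-subgaussian by Hoeffding's lemma.

\paragraph{A computable radius.} Let $\hat\sigma$ be the $d_K$th singular value of $\hat G$, and let $B_D=\max_i\|\bar D_i^{-1}\|$. For a sufficiently large constant $C_\mu$ depending only on $\mu$, define
\begin{equation}\label{eq:radius}
\rho=C_\mu\sqrt{\frac{d_A+\log(1/\delta)}{N}},\qquad
\Doff=\sqrt2\,\min\left(1,\ \frac{3R^2B_D^2\rho}{\hat\sigma}\right).
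\end{equation}
If $\rho>1$ or the fraction is undefined, set $\Doff=\sqrt2$. Computing $\Doff$ requires neither $\lambda_A$ nor $\lambda_\theta$.

\begin{theorem}[Offline radius]\label{thm:off}
Under Assumptions~\ref{as:1} and~\ref{as:2}, with probability at least $1-\delta/3$,
\[
\sqrt2\,\|\hat P-P_\star\|\ \le\ \Doff\ \le\ \frac{34\rho}{\lambda_\theta\lambda_A^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:off}.

\section{An Operator-Norm Radius Suffices for Optimism}

\paragraph{Algorithm 2 (LOCAL-UCB).} The inputs are $\hat U$ and a radius $\Delta$. For a universal constant $C\ge4$, put
\[
\alpha_1=R\sqrt\mu+CR\sqrt{d_KL},\qquad \alpha_2=R\sqrt\mu+CR\sqrt{d_AL}.
\]
At time $t$, let $V_t=I+\sum_{s<t}\phi_s\phi_s^\top$ and $b_t=\sum_{s<t}r_s\phi_s$. Call a pair $(\beta,U)$ \emph{feasible} if\footnote{The pseudocode in \citet{ktt} prints inverse matrices as the weights in \eqref{eq:c2} and \eqref{eq:c3}. We use the standard confidence ellipsoids, which their text and proof invoke.}
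\begin{gather}
U^\top U=I_{d_K},\qquad UU^\top\beta=\beta,\qquad \|\beta\|\le R,\qquad \|\hat U^\top U\|_F^2\ge d_K-\Delta^2/2,\label{eq:c1}\\
\big\|U^\top\beta-(U^\top V_tU)^{-1}U^\top b_t\big\|_{U^\top V_tU}\le\alpha_1,\label{eq:c2}\\
\|\beta-V_t^{-1}b_t\|_{V_t}\le\alpha_2.\label{eq:c3}
\end{gather}
Choose $(a_t,\tilde\beta_t,\tilde U_t)$ to maximize $\phi(x_t,a)^\top\beta$ over actions and feasible pairs, and play $a_t$. If no pair is feasible, play any action.

\begin{theorem}[End-to-end regret]\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, run LOCAL-UCB with the output of SOLD and $\Delta=\Doff$. With probability at least $1-\delta$ over the offline data and the online rewards,
\[
\Reg_T=O\left(L\cdot\min\left(Rd_A\sqrt T,\ Rd_K\sqrt T\left(1+\frac1{\lambda_\theta\lambda_A^2}\sqrt{\frac{Td_A}{d_KN}}\right)\right)\right).
\]
The implied constant depends only on $\mu$ and $C$. Since $\lambda_A\le1$, this implies \eqref{eq:target}.
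\end{theorem}

Theorem~\ref{thm:main} follows by inserting Theorem~\ref{thm:off} into the next bound, which applies to any offline method.

\begin{theorem}[Regret for a given radius]\label{thm:on}
Fix $\hat U$ and $\Delta\ge\sqrt2\|\hat P-P_\star\|$. Under the boundedness conditions of Assumption~\ref{as:2}, with probability at least $1-2\delta/3$,
\[
\Reg_T\le\sqrt{6LT}\,\min\Big(2\alpha_2\sqrt{d_A},\ \big(2\alpha_1+8R\Delta\sqrt T\big)\sqrt{d_K}\Big).
\]
\end{theorem}

\paragraph{Why does the smaller radius suffice?} The true matrix $U_\star$ may violate \eqref{eq:c1}, because all $d_K$ principal angles contribute to its Frobenius distance from $\hat U$. Rotating $\hat U$ to contain $\beta_\star$ costs only one angle. If $P_0$ projects onto the rotated subspace, then every feasible parameter is close to $\beta_\star$ in the norm given by $V_t+T(I-P_0)$. In this norm, the LinUCB analysis sees only $d_K$ dimensions. Appendix~\ref{app:on} proves both theorems.

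\paragraph{Using the original radius.} Any radius that makes $U_\star$ feasible also meets the hypothesis of Theorem~\ref{thm:on}, since $\|\hat P-P_\star\|_F\ge\sqrt2\|\hat P-P_\star\|$. Appendix~C of \citet{ktt} estimates their radius as $\tilde O\big(\sqrt{d_K/N}\,\lambda_\theta^{-1}(\lambda_A^{-3}+\sqrt{d_A}\lambda_A^{-2})\big)$. For a valid radius of this size, Theorem~\ref{thm:on} still gives \eqref{eq:target} whenever $\lambda_A\le d_K^{-1/2}$. This is automatic for short trajectories, $H\le2d_A/\sqrt{d_K}$, because $d_A\lambda_A\le\E\operatorname{Tr}D_{n,i}\le H/2$. The radius \eqref{eq:radius} needs no such restriction.

\section{A Lower Bound for LOCAL-UCB}

Appendix~D of \citet{ktt} derives \eqref{eq:target} from the estimate $\Reg_T\le\tilde O(Rd_K\sqrt T)+R\Delta T$. That derivation applies \eqref{eq:c2} to $\tilde\beta_t$ with $U=U_\star$, although the algorithm enforces it only with $U=\tilde U_t$. The estimate itself can fail.

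\begin{proposition}[The online factor $\sqrt{d_K}$ is necessary]\label{prop:lower}
For each integer $k\ge5$ there is a noiseless online instance with $R=1$, $d_K=k+1$, $d_A=k^2$ and $T=3k^4$ such that, whenever $\Delta\ge6/k$ and $\|\hat P-P_\star\|_F\le\Delta/2$, LOCAL-UCB has regret $k^{7/2}/10$.
\end{proposition}

Taking $\hat U=U_\star$ and $\Delta=6/k$ gives $d_K\sqrt T+\Delta T=O(k^3)$, which is smaller than the regret by a factor of order $\sqrt{d_K}$. The proof is in Appendix~\ref{app:lower} and is not needed for Theorem~\ref{thm:main}.

\section{Discussion and Limitations}

The regret bound needs the offline data only to place the online parameter near a known subspace. Asking for no more than this shortens the offline analysis and leaves room for the factor $\sqrt{d_K}$ that arises online. Our argument concerns the regret of LOCAL-UCB and does not make its optimization problem tractable. We do not address the separate results of \citet{ktt} on minimax lower bounds, ProBALL-UCB or exchangeable decision processes.

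\appendix

\section{Proof for SOLD}\label{app:off}

We use three textbook facts \citep[Sections 2.7, 2.8, 4.2 and 4.4]{vershynin}, where $\psi_2$ and $\psi_1$ denote the subgaussian and subexponential norms.
\begin{itemize}
\item \emph{Products:} $\|YZ\|_{\psi_1}\le\|Y\|_{\psi_2}\|Z\|_{\psi_2}$.
\item \emph{Bernstein:} For $0<s\le1$, an average of $N$ i.i.d.\ variables of $\psi_1$-norm at most $K$ is within $Ks$ of its mean, except with probability $2e^{-cNs^2}$. Here $c>0$ is universal.
\item \emph{Nets:} There is a set $\mathcal N$ of at most $9^d$ unit vectors with $\|A\|\le2\max_{v\in\mathcal N}|v^\top Av|$ for every symmetric $A\in\R^{d\times d}$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:off}]
The value $\Doff=\sqrt2$ always satisfies the first inequality, and it satisfies the second if $\rho>1$. So assume $\rho\le1$. Put $D=\E D_{n,i}$ and $G=\E\beta_n\beta_n^\top$. Then $(I-P_\star)G=0$, $\|G\|\le R^2$ and $\sigma_{d_K}(G)\ge R^2\lambda_\theta$.

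\textbf{Concentration:} If $\eta_{n,i}$ is the noise vector of half $i$, then
\[
\hat\beta_{n,i}=D_{n,i}\beta_n+V_{n,i}^{-1}X_{n,i}^\top\eta_{n,i}.
\]
Given $\beta_n$, the two estimates are independent with mean $D\beta_n$, so $\E M_n=DGD$. For a unit vector $v$, we have $|v^\top D_{n,i}\beta_n|\le R$ and $\|X_{n,i}V_{n,i}^{-1}v\|^2\le v^\top V_{n,i}^{-1}v\le1/\mu$. Hence $v^\top\hat\beta_{n,i}$ is a variable bounded by $R$ plus an $R/\sqrt\mu$-subgaussian one. It follows that
\[
v^\top M_nv/R^2=(v^\top\hat\beta_{n,1})(v^\top\hat\beta_{n,2})/R^2
\qquad\text{and}\qquad v^\top D_{n,i}v\in[0,1]
\]
have $\psi_1$-norm at most some $K\ge1$ depending only on $\mu$. Apply Bernstein's inequality with $s=\rho/(2K)$ at each $v\in\mathcal N$. Except with probability $6\cdot9^{d_A}e^{-cN\rho^2/(4K^2)}$, which is at most $\delta/3$ for large $C_\mu$, we get
\[
\|\bar M-DGD\|\le R^2\rho,\qquad \|\bar D_i-D\|\le\rho\quad(i=1,2).
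\]
We work on this event.

\textbf{The radius is valid:} We may assume that $\hat G$ is defined and $\hat\sigma>0$. Since $\|D\|,\|\bar D_i\|\le1$, we have $\|DGD-\bar D_1G\bar D_2\|\le2R^2\rho$. Therefore
\begin{equation}\label{eq:G}
\|\hat G-G\|=\big\|\bar D_1^{-1}(\bar M-\bar D_1G\bar D_2)\bar D_2^{-1}\big\|\le3R^2B_D^2\rho.
\end{equation}
The singular value decomposition gives $\hat U=\hat GZ$ for a matrix $Z$ with $\|Z\|=1/\hat\sigma$. Thus
\[
(I-P_\star)\hat U=(I-P_\star)(\hat G-G)Z.
\]
The norm of the left side is the sine of the largest principal angle between two subspaces of equal dimension, which is $\|\hat P-P_\star\|$. So $\|\hat P-P_\star\|\le3R^2B_D^2\rho/\hat\sigma$.

\textbf{The radius is small:} If $\rho>\lambda_\theta\lambda_A^2/24$, the second inequality follows from $\Doff\le\sqrt2$. Otherwise $\bar D_i\succeq(\lambda_A/2)I$, so $B_D\le2/\lambda_A$, and \eqref{eq:G} gives $\|\hat G-G\|\le R^2\lambda_\theta/2$. Hence $\hat\sigma\ge\sigma_{d_K}(G)-\|\hat G-G\|\ge R^2\lambda_\theta/2$, and $\Doff\le24\sqrt2\,\rho/(\lambda_\theta\lambda_A^2)$.
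\end{proof}

\section{Proofs for LOCAL-UCB}\label{app:on}

We use Theorem~1 and Lemma~11 of \citet{aps} in the following form. Let $W_1\succeq I$ be fixed, let $\phi_t$ be predictable with $\|\phi_t\|\le1$, and let $\epsilon_t$ be conditionally $R$-subgaussian. Put $W_t=W_1+\sum_{s<t}\phi_s\phi_s^\top$ and $\gamma=\log(\det W_{T+1}/\det W_1)$. Then
\begin{equation}\label{eq:aps}
\max_{t\le T}\Big\|\sum_{s<t}\epsilon_s\phi_s\Big\|_{W_t^{-1}}^2\le R^2\big(\gamma+2\log(3/\delta)\big),
\qquad
\sum_{t\le T}\|\phi_t\|_{W_t^{-1}}^2\le2\gamma,
\end{equation}
the first with probability at least $1-\delta/3$ and the second always.

Write $g_t=b_t-V_t\beta_\star=\sum_{s<t}\epsilon_s\phi_s-\beta_\star$.

\begin{lemma}\label{lem:linucb}
Let $P$ be a fixed orthogonal projection of rank $k\ge1$, and let $W_t=V_t+T(I-P)$. With probability at least $1-\delta/3$,
\[
\max_{t\le T}\|g_t\|_{W_t^{-1}}\le4R\sqrt{kL},\qquad \sum_{t\le T}\|\phi_t\|_{W_t^{-1}}\le\sqrt{6kLT}.
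\]
\end{lemma}

\begin{proof}
Use an orthonormal basis whose first $k$ vectors span the range of $P$, and let $s_j=\sum_{t\le T}\phi_{t,j}^2$. Then $\sum_js_j\le T$. The determinant of a positive definite matrix is at most the product of its diagonal entries, so
\[
\gamma\le\sum_{j\le k}\log(1+s_j)+\sum_{j>k}\log\Big(1+\frac{s_j}{1+T}\Big)\le k\log(1+T)+1\le3kL.
\]
Now \eqref{eq:aps} gives $\|g_t\|_{W_t^{-1}}\le R\sqrt{7kL}+R\le4R\sqrt{kL}$, using $L\ge\log2$. The second claim follows from \eqref{eq:aps} and Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:on}]
Assume $\beta_\star\ne0$, since otherwise there is no regret. We first restate two constraints. The last condition in \eqref{eq:c1} says that $\|UU^\top-\hat P\|_F\le\Delta$. For $\beta$ in the range of $U$, the left side of \eqref{eq:c2} equals $\|U^\top(V_t\beta-b_t)\|_{(U^\top V_tU)^{-1}}$, so \eqref{eq:c2} says that
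\begin{equation}\label{eq:dual}
v^\top(V_t\beta-b_t)\le\alpha_1\|v\|_{V_t}\quad\text{for all $v$ in the range of $U$.}
\end{equation}

\textbf{Rotating the estimate:} Let $u=\beta_\star/\|\beta_\star\|$. The range of $\hat P$ has an orthonormal basis in which every vector but one, say $\hat u$, is orthogonal to $u$. Replace $\hat u$ by $u$ to obtain an orthonormal system $U_0$, and let $P_0=U_0U_0^\top$. Then $P_0\beta_\star=\beta_\star$ and
\[
\|P_0-\hat P\|_F^2=\|uu^\top-\hat u\hat u^\top\|_F^2=2-2(\hat u^\top u)^2=2\|u-\hat Pu\|^2=2\|(P_\star-\hat P)u\|^2\le\Delta^2.
\]
The projection $P_0$ does not depend on the online data. Apply Lemma~\ref{lem:linucb} with $P=I$ and with $P=P_0$, and write $W_t=V_t+T(I-P_0)$. We work on the event that both applications succeed, which has probability at least $1-2\delta/3$. On it, $\|g_t\|_{V_t^{-1}}\le\alpha_2$ and $\|g_t\|_{W_t^{-1}}\le\alpha_1$ for all $t\le T$.

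\textbf{Optimism:} The pair $(\beta_\star,U_0)$ is feasible at every time. It satisfies \eqref{eq:c1} by construction, and \eqref{eq:c3} because $\|g_t\|_{V_t^{-1}}\le\alpha_2$. It satisfies \eqref{eq:dual} because $-v^\top g_t\le\alpha_1\|v\|_{W_t}=\alpha_1\|v\|_{V_t}$ on the range of $U_0$. Hence
\begin{equation}\label{eq:opt}
\Reg_T\le\sum_{t\le T}\phi_t^\top(\tilde\beta_t-\beta_\star).
\end{equation}

\textbf{Enclosing the confidence set:} Fix $t$ and drop it from the notation. Let $(\beta,U)$ be feasible and put $P=UU^\top$, so that $\|P-P_0\|\le2\Delta$. Write $\beta-\beta_\star=v+h$, where $v=\beta-P\beta_\star$ lies in the range of $U$ and $h=(P-P_0)\beta_\star$. Since $W\preceq2TI$, we have $\|h\|_W\le3R\Delta\sqrt T$. Also $\|(I-P_0)\beta\|=\|(P-P_0)\beta\|\le2R\Delta$. Expanding $v^\top W(\beta-\beta_\star-h)$ gives
\begin{align*}
\|v\|_W^2&=v^\top(V\beta-b)+v^\top g+Tv^\top(I-P_0)\beta-v^\top Wh\\
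&\le\big(\alpha_1+\alpha_1+2R\Delta\sqrt T+3R\Delta\sqrt T\big)\|v\|_W.
\end{align*}
The first term is bounded by \eqref{eq:dual} and $V\preceq W$. The others are bounded by Cauchy--Schwarz, with $\sqrt T\|(I-P_0)v\|\le\|v\|_W$ for the third. Therefore
\begin{equation}\label{eq:enclose}
\|\beta-\beta_\star\|_W\le\|v\|_W+\|h\|_W\le2\alpha_1+8R\Delta\sqrt T.
\end{equation}

\textbf{Summing:} By \eqref{eq:c3}, the $t$th term of \eqref{eq:opt} is at most $2\alpha_2\|\phi_t\|_{V_t^{-1}}$. By \eqref{eq:enclose}, it is also at most $(2\alpha_1+8R\Delta\sqrt T)\|\phi_t\|_{W_t^{-1}}$. The two applications of Lemma~\ref{lem:linucb} bound the two sums as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on offline data for which the conclusion of Theorem~\ref{thm:off} holds, and apply Theorem~\ref{thm:on}. The total failure probability is at most $\delta$. Now substitute
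\[
\alpha_1=O(R\sqrt{d_KL}),\qquad \alpha_2=O(R\sqrt{d_AL}),\qquad \Doff=O\left(\frac{1}{\lambda_\theta\lambda_A^2}\sqrt{\frac{d_AL}{N}}\right).\qedhere
\]
\end{proof}

\section{Proof of the Lower Bound for LOCAL-UCB}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\textbf{Setup:} Take orthonormal vectors $e_0,\dots,e_k,z$ in $\R^{d_A}$. Let $U_\star=[e_0,\dots,e_k]$ and $\beta_\star=e_0$. The first $k^4$ contexts offer only the feature $e_0/k$, and the next $k^4$ offer only $z$. Then, for each $j=1,\dots,k$, there are $k^3$ rounds offering a bad feature $e_j/\sqrt k$ and a good feature $e_0/(10\sqrt k)$. We show by induction that the bad feature is always chosen. This gives regret $k^4/(10\sqrt k)$.

\textbf{A misleading feasible pair:} Consider a round in block $j$, and suppose no good feature has been chosen yet. Then $e_0,e_j,z$ are eigenvectors of $V$, with eigenvalues $v_0=1+k^2$, $v_j\le v_0$ and $v_z=1+k^4$. Also $V^{-1}b=me_0$, where $m=k^2/v_0\in[1/2,1]$. Define $y>0$ by $y^2v_z=v_0/4-v_j/16$, a number in $[3v_0/16,\,v_0/4]$, and put
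\[
\beta=m\Big(\frac{e_0}2+\frac{e_j}4+yz\Big),\qquad
w=V\beta-b=m\Big(-\frac{v_0e_0}2+\frac{v_je_j}4+yv_zz\Big).
\]
Then $\beta^\top w=0$. Let $U$ be an orthonormal basis of the orthogonal complement of $w$ in the span of $e_0,\dots,e_k,z$. Its range has dimension $d_K$ and contains $\beta$, and \eqref{eq:dual} holds with left side $0$. Moreover, $\|\beta\|^2\le\frac14+\frac1{16}+\frac14<1$ and $\|\beta-V^{-1}b\|_V^2=m^2v_0/2\le d_A\le\alpha_2^2$. Finally, if $\omega$ is the angle between $w$ and $z$, then
\[
\|UU^\top-P_\star\|_F^2=2\sin^2\omega\le2\,\frac{v_0^2/4+v_j^2/16}{y^2v_z^2}\le\frac{10v_0}{3v_z}\le\frac9{k^2}\le\frac{\Delta^2}4.
\]
So $\|UU^\top-\hat P\|_F\le\Delta$, and $(\beta,U)$ is feasible.

\textbf{Comparing the two actions:} The optimistic value of the bad feature is at least $m/(4\sqrt k)\ge1/(8\sqrt k)$. Feasible parameters have norm at most $1$, so the optimistic value of the good feature is at most $1/(10\sqrt k)$. The bad feature is chosen again.
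\end{proof}

\end{document}
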